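# Nearly Lossless Streaming Submodular Maximization: Which Data Can Be Summarized on the Fly?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which data sets can be summarized in one pass with almost no loss, whatever arrives later? For maximizing a monotone submodular function over sets of size $k$, the worst-case ratio attainable in small memory is $1/2$. We study the question one data set at a time.

We give a deterministic one-pass value-oracle algorithm that maintains an *$\varepsilon$-summary* for every monotone submodular function. This is a subset that can substitute for the discarded points under every submodular continuation of the stream, and so contains a $(1-\varepsilon)$-approximate solution. The memory adapts to the data and can be linear.

We bound this memory by the memory $m$ that any competitor needs on the *same data* in its worst arrival order. The competitor may be randomized and tailored to the data, but on all submodular inputs it must keep a finer $\varepsilon'$-summary or achieve ratio $1-\varepsilon'/k$. For every function we store $\tilde O(k)\,(m/\varepsilon)^{O(1/\varepsilon)}$ points, with $\varepsilon'=\Theta(\varepsilon^2)$. For coverage functions, which include exemplar-based clustering, we store $\tilde O(k/\varepsilon^2)\,m^{1+\gamma}$ points for any fixed $\gamma>0$, with $\varepsilon'=\mathrm{poly}(\varepsilon)$. Finally, a class of functions closed under restriction has summaries of size independent of the data size, for all $k$ and $\varepsilon$, exactly when one explicit parameter, its *width*, is bounded at every scale.

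**Keywords:** Submodular functions; Streaming algorithms; Instance optimality

## 1. INTRODUCTION

Data summarization asks for a few points that represent a large collection. Representativeness is often measured by a monotone submodular function, and the task becomes maximizing this function over sets of size $k$. Badanidiyuru, Mirzasoleiman, Karbasi and Krause [5] showed that this can be done in one pass. Their algorithm SIEVE-STREAMING achieves ratio $1/2-\varepsilon$ with memory independent of the number $n$ of points. Feldman et al. [8] later proved that ratio $1/2+\varepsilon$ requires memory $\Omega(\varepsilon n/k^3)$.

These results settle the worst case, but say little about a particular data set. The experiments in [5] lose far less than half of the utility, and a user who wants to lose only one percent gets no guidance from either theorem. Which points can safely be dropped? How many must be kept? Can one algorithm find out without being told anything about the objective?

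We address these questions with an algorithm called EXCHANGE-SIEVE. SIEVE-STREAMING compares each arriving point with a threshold. EXCHANGE-SIEVE instead runs a sieve *over its own memory*, with thresholds set by the arriving point. If that sieve fills up, the point is provably replaceable. We prove four results.

- **Almost no loss on any input** (Theorem 5.3). For every monotone submodular function and every order, the memory is an $\varepsilon$-summary at all times. Exhaustive search over the memory gives ratio $1-\varepsilon$, and greedy gives $(1-1/\mathrm e)(1-\varepsilon)$.
- **Polynomially competitive memory** (Theorem 6.2). Consider any one-pass algorithm that keeps $\varepsilon'$-summaries, or achieves ratio $1-\varepsilon'/k$, on all submodular inputs, where $\varepsilon'=\varepsilon^2/512$. If it stores at most $m$ points on every ordering of a given data set, then EXCHANGE-SIEVE stores $\tilde O(k)(m/\varepsilon)^{O(1/\varepsilon)}$ points on that data set.
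- **Almost linearly competitive memory for coverage** (Theorem 6.3). For coverage functions and any fixed $\gamma>0$, the bound improves to $\tilde O(k/\varepsilon^2)m^{1+\gamma}$, with $\varepsilon'=\mathrm{poly}(\varepsilon)$. No assumption on dimension or sparsity is needed.
- **A characterization** (Theorem 6.4). For a class closed under restriction, either EXCHANGE-SIEVE uses memory independent of $n$ for all $k$ and $\varepsilon$, or linear memory is necessary already for $k=2$ and some $\varepsilon$. The width of the class decides which case holds. The lower bound again concerns algorithms that are correct on all submodular inputs.

Here $\tilde O$ hides a factor $\log(k/\varepsilon)$. We do not claim competitiveness against algorithms of the same accuracy, or on each individual arrival order.

## 2. BACKGROUND AND RELATED WORK

Offline, the greedy algorithm achieves ratio $1-1/\mathrm e$ [19].

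**Worst-case streaming algorithms.** Kazemi et al. [12] reduced the memory of [5] to $O(k/\varepsilon)$. The hardness of beating $1/2$ [8] holds even for coverage functions, and followed earlier lower bounds [18, 20]. Random arrival order allows ratio $1-1/\mathrm e-\varepsilon$ [15]. Our lower bounds use a device from [8, 20]: a late point singles out one of many similar early points. There, the early points are designed for the purpose. Here, they must be found inside an arbitrary given function. Like the two-player protocols of [8], our algorithm queries sets with more than $k$ elements.

**Structured objectives.** Ratio $1-\varepsilon$ is known under specific promises. McGregor, Tench and Vu [17] obtain it in one pass for coverage with bounded frequency. Offline, there are parameterized approximation schemes for separable submodular functions [21], for biclique-free instances [16], and for coverage with bounded VC dimension [4, 7, 14].

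The closest ancestor of our analysis is the argument of Badanidiyuru, Kleinberg and Lee [4]. In it, greedily chosen sets either replace the optimal ones or cover a good part of what remains of them. Lemma 5.1 can also be seen as a value-oracle form of sunflower replacement, as used in kernelization (see [16]). To our knowledge, no earlier algorithm for general submodular functions has memory bounded in terms of what the given data requires.

**Core-sets and instance optimality.** Our summaries are composable core-sets in the sense of [10]. They preserve maximum marginal gains much as $\varepsilon$-kernels preserve directional extents [2]. Comparing algorithms on the worst ordering of a fixed data set follows Afshani, Barbay and Chan [1]. Theorem 6.3 uses submodular mutual information [11], and the ball-growing method familiar from [3] and from metric Ramsey theory [6].

| | objective | ratio | memory |
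|---|---|---|---|
| SIEVE-STREAMING [5] | any | $1/2-\varepsilon$ | $O(k\log k/\varepsilon)$ |
| Kazemi et al. [12] | any | $1/2-\varepsilon$ | $O(k/\varepsilon)$ |
| McGregor et al. [17] | coverage, frequency $\Delta$ | $1-\varepsilon$ | $k^2\Delta/\varepsilon^3$, up to logarithms |
| EXCHANGE-SIEVE | any | $1-\varepsilon$ | $\tilde O(k)(m/\varepsilon)^{O(1/\varepsilon)}$ |
| EXCHANGE-SIEVE | any coverage | $1-\varepsilon$ | $\tilde O(k/\varepsilon^2)\,m^{1+\gamma}$ |

Table 1: One-pass algorithms for monotone submodular objectives. In the last two rows, $m$ is the memory of any more accurate competitor on the same data, as specified in Section 6. The ratio in these rows uses exhaustive search over the memory.

## 3. STREAMING SUMMARIES

Let $f:2^V\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$ and $f(V)>0$. We identify a point with its singleton and write $S+e=S\cup\{e\}$ and $f(X\mid Y)=f(X\cup Y)-f(Y)$. Throughout, $k\ge2$ and $0<\varepsilon\le1/2$.

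**Summaries.** A *continuation* of $A\subseteq V$ is a monotone submodular function $g$ on $A\cup W$ that agrees with $f$ on the subsets of $A$. Here $W$ is a finite, possibly empty, set disjoint from $A$. Let $\mathrm{OPT}(g)$ be the largest value of $g$ on a set of size at most $k$.

A set $M\subseteq A$ is an *$\varepsilon$-summary* of $A$ if the following holds. For every continuation $g$, every $U\subseteq A\cup W$ with $|U|<k$, and every $e\in A$, there is $T\subseteq M$ with $|T|\le1$ and

$$g(U\cup T)\ \ge\ g(U+e)-\frac{\varepsilon}{k}\,\mathrm{OPT}(g).\tag{1}$$

**PROPOSITION 3.1.** *If $M$ is an $\varepsilon$-summary of $A$, then for every continuation $g$, the set $M\cup W$ contains a feasible set of value at least $(1-\varepsilon)\mathrm{OPT}(g)$. A union of $\varepsilon$-summaries of several sets is an $\varepsilon$-summary of their union.*

**Competitors.** As in [5], memory is the number of stored points, and the output must consist of stored points. A dropped point cannot be recovered. The algorithm is told neither the length of the stream nor anything about unseen points. A competitor is otherwise unrestricted. It may be randomized, use unlimited time and side information, query any set of points that have arrived, and be designed with one particular $f$ in mind.

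We call a one-pass algorithm *$\varepsilon$-accurate* if it gives one of two guarantees:

- on every monotone submodular input, its final memory is an $\varepsilon$-summary with probability at least $2/3$; or
- on every such input, it outputs a $(1-\varepsilon/k)$-approximate solution with probability at least $2/3$.

**What must be stored.** A set $A\subseteq V$ is *$\varepsilon$-rigid* if every $e\in A$ has a continuation $g$ of $A$, with $|W|=k-1$, such that

- $W+e$ is optimal, and
- every feasible set avoiding $e$ has value less than $(1-\varepsilon/k)\mathrm{OPT}(g)$.

Let $\rho_\varepsilon(f)$ be the largest size of an $\varepsilon$-rigid set. A point of positive value forms a rigid set (let $W$ consist of worthless points), so $\rho_\varepsilon(f)\ge1$.

**PROPOSITION 3.2.** *The only $\varepsilon$-summary of an $\varepsilon$-rigid set $A$ is $A$ itself. After reading $A$ as the beginning of a stream, every $\varepsilon$-accurate algorithm stores at least $2|A|/3$ points in expectation.*

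So every $\varepsilon$-accurate algorithm needs memory $m\ge\frac23\rho_\varepsilon(f)$ on some ordering of $V$. Our goal is an algorithm that stores many points only when $V$ has a large rigid subset.

## 4. APPLICATIONS

### 4.1 Coverage and Exemplar Based Clustering

A *coverage function* has the form $f(S)=\mu(E(S))$, where $E(S)=\bigcup_{s\in S}E_s$ for sets $E_s$ of finite measure.

Exemplar-based clustering [5] is an example. Given an evaluation set $\mathcal X$, any dissimilarity $c$, and an auxiliary point $e_0$, its utility is

$$f(S)=\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\Big(c(x,e_0)-\min_{s\in S+e_0}c(x,s)\Big).$$

This is the coverage function of the sets

$$E_s=\{(x,y):x\in\mathcal X,\ 0\le y<c(x,e_0)-c(x,s)\}.\tag{2}$$

We assume a value oracle, so $\mathcal X$ is fixed beforehand, for instance by the sampling pass in Section 6 of [5].

For any $f$, define the mutual information

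$$I(X;Y\mid Z)=f(X\mid Z)-f(X\mid Y\cup Z).$$

It is nonnegative and symmetric in $X$ and $Y$. For coverage it equals $\mu\big((E(X)\cap E(Y))\setminus E(Z)\big)$, and hence

$$I(X;Y\mid Z)\ \ge\ I(X;Y\mid Z')\qquad\text{whenever }Z\subseteq Z'.\tag{3}$$

Property (3) is known as second-order supermodularity [13, 11]. It is all that our sharper memory bound needs.

### 4.2 Decomposable and Kernel Objectives

We call a function *$\Delta$-sparse* if it is a sum of normalized monotone submodular functions, each depending on at most $\Delta$ points. Such objectives arise when each client can be served only by a few nearest candidates. They need not satisfy (3).

The log-determinant objective for active set selection [5] need not satisfy (3) either. Both kinds of objective are covered by our results for general functions, and we return to them in Section 7.

## 5. THE EXCHANGE-SIEVE ALGORITHM

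We develop the algorithm in three steps. We first give a certificate that a point is replaceable. We then search for such certificates when the scale of the optimum is known, and finally remove that assumption.

### 5.1 Many substitutes help

Replacing $e$ by $r$ loses at most $f(e\mid r)$. It also gains whatever $r$ offers beyond $e$, unless the rest of the solution already supplies it. If many candidates offer *different* things, the rest of the solution cannot supply them all.

**LEMMA 5.1.** *Let $R=\{r_1,\dots,r_t\}$ satisfy $f(r_i\mid\{r_1,\dots,r_{i-1}\})\ge f(e\mid r_i)-\delta$ for all $i$. Then for every continuation $g$ of $R+e$ and every set $U$, some $r\in R$ has*

$$g(U+r)\ \ge\ g(U+e)-\delta-g(U+e)/t.$$

### 5.2 Knowing the scale is enough

Suppose we know a positive lower bound $v$ on the optimum. Algorithm 1 looks for the set $R$ in a single scan of a list $M$ of stored points.

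**Algorithm 1** OFFER$(e,M,v)$

```
1: δ := εv/(2k),  t := ⌈2k/ε⌉,  R := ∅
2: for r in M do
3:     if f(e | r) ≤ δ then return            (e is discarded)
4:     if f(r | R) ≥ f(e | r) − δ then R := R + r
5:     if |R| = t then return                 (e is discarded)
6: append e to M
```

When $e$ is appended, let $R_e$ denote the final value of $R$. This set is used only in the analysis.

**PROPOSITION 5.2.** *Algorithm 1 has the following properties.*

- *If $e$ is discarded, then for every continuation $g$ of $M+e$ with $\mathrm{OPT}(g)\ge v$ and every $U$ with $|U|<k$, inequality (1) holds for some singleton $T\subseteq M$.*
- *If $e$ is appended, then $|R_e|<t$, and every $r$ that precedes $e$ in $M$ satisfies*

$$f(r\mid R_e)<f(e\mid r)-\delta.\tag{4}$$

Inequality (4) drives all the memory bounds. A failed search leaves one small set that partly explains *every* earlier point of the list.

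### 5.3 Phases: The final algorithm

To obtain $v$, we keep an ordinary threshold sieve $P$, in the spirit of [5]. When it finds a feasible set of value above $2v$, a new *phase* starts with its own list. Lists of negligible scale are deleted.

**Algorithm 2** EXCHANGE-SIEVE

```
1: v := 0,  P := ∅
2: for each arriving point e with f(e) > 0 do
3:     if f(e | P) > 2v/k and f(P + e) > 2v then
4:         v := f(P + e),  P := ∅,  M_v := empty list
5:         delete every list M_u with u ≤ εv/(3k)
6:     if f(e | P) > 2v/k then P := P + e
7:     OFFER(e, M_v, v)
8: return the union of the remaining lists
```

**THEOREM 5.3.** *For every monotone submodular $f$ and every arrival order, EXCHANGE-SIEVE has the following properties.*

- *At all times, the union of its lists is an $\varepsilon$-summary of the points seen so far.*
- *It stores $P$, which has fewer than $k$ points, and at most $1+\log_2(3k/\varepsilon)$ lists.*
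- *It makes $O(1+|M_v|)$ oracle queries per point, each involving only stored points and the arriving point.*

## 6. BEYOND THE WORST CASE

We now identify what makes the lists long. For $\eta>0$, call $A\subseteq V$ an *$\eta$-crowd around* $C\subseteq V$ if

$$f(a\mid b)\ \ge\ f(a\mid C)+\eta\qquad\text{for all distinct }a,b\in A.\tag{5}$$

In words, $C$ explains each member better than any other member does. For $0<\theta\le1$, the *width* $w_f(\theta)$ is the largest size of such a set $A$ with $\eta\ge\theta\max_{a\in A}f(C+a)$. The width depends only on $f$ and $\theta$, and makes no reference to continuations.

**THEOREM 6.1.** *Let $w=w_f(\varepsilon^2/(48k))$. In every arrival order, the number of points stored by EXCHANGE-SIEVE is*

$$O\Big(\frac k\varepsilon\log\frac k\varepsilon\Big)\,(w+1)^{8/\varepsilon+1}.$$

Every large crowd contains a large rigid set. Crowds are therefore obstacles for all algorithms.

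**THEOREM 6.2.** *Let $\varepsilon'=\varepsilon^2/512$ and $\rho=\rho_{\varepsilon'}(f)$. In every arrival order, the number of points stored by EXCHANGE-SIEVE is*

$$O\Big(\frac k\varepsilon\log\frac k\varepsilon\Big)\Big(\frac{66\rho}{\varepsilon}\Big)^{8/\varepsilon+1}.$$

*Every $\varepsilon'$-accurate algorithm stores at least $2\rho/3$ points in expectation on some ordering of the same data.*

The exponent arises because a list can contain $O(1/\varepsilon)$ levels of nested crowds, while the lower bound uses only one crowd. Under (3), we can use all levels at once.

**THEOREM 6.3.** *There is an absolute constant $c_0$ for which the following holds. Let $f$ satisfy (3), let $0<\gamma\le1$, and put $\varepsilon'=(\gamma\varepsilon)^{c_0/\gamma}$. Suppose some $\varepsilon'$-accurate algorithm stores at most $m$ points in expectation on every ordering of $V$. Then, in every arrival order, the number of points stored by EXCHANGE-SIEVE is*

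$$O\Big(\frac{k}{\gamma\varepsilon^2}\log\frac k\varepsilon\Big)\,m^{1+\gamma}.$$

*If $f$ is a coverage function, the competitor only needs to give its guarantee on coverage inputs.*

The algorithm does not depend on $\gamma$ and is not told whether (3) holds. Passing from single functions to classes gives the characterization.

**THEOREM 6.4.** *Let $\mathcal F$ be a class of normalized monotone submodular functions, closed under restriction to subsets of the ground set. The following are equivalent.*

- *(a) For every $\theta\in(0,1]$, the width $w_f(\theta)$ is bounded over $f\in\mathcal F$.*
- *(b) For all $k$ and $\varepsilon$, the memory of EXCHANGE-SIEVE is bounded over all $f\in\mathcal F$ and all orders.*
- *(c) For all $k$ and $\varepsilon$, the members of $\mathcal F$ have $\varepsilon$-summaries of bounded size.*
- *(d) For $k=2$ and every $\varepsilon$, some $\varepsilon$-accurate algorithm stores $o(n)$ points in expectation on the $n$-point members of $\mathcal F$.*

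*If these fail, then for $k=2$, some $\varepsilon>0$ and infinitely many $n$, there is an $n$-point member of $\mathcal F$ on which every $\varepsilon$-accurate algorithm stores at least $2n/3$ points in expectation.*

Thus, if randomized algorithms with unlimited computation achieve any sublinear memory bound for choosing two points, at every accuracy, then one deterministic sieve achieves bounded memory for every $k$.

## 7. EXAMPLES

We report no experiments. Instead we estimate the width in three settings.

**Low-dimensional and sparse objectives.** The width treats different kinds of structure, and their mixtures, in the same way.

**PROPOSITION 7.1.** *Let $f=f_1+f_2$, where $f_1$ is the coverage function of a set family of VC dimension at most $d$, the function $f_2$ is $\Delta$-sparse, and $d,\Delta\ge1$. Then*

$$w_f(\theta)\le \mathrm e(d+1)(4\mathrm e/\theta)^d+2\Delta/\theta.$$

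*Consequently, EXCHANGE-SIEVE stores $(\Delta k/\varepsilon)^{O(d/\varepsilon)}$ points.*

For squared Euclidean distance in $\mathbb R^D$, the upper limit in (2) is affine in $x$. The sets $E_s$ are then traces of halfspaces of $\mathbb R^{D+1}$, so $d\le D+2$. This covers the clustering objective used in the experiments of [5].

**Nested crowds.** The order of the exponent in Theorem 6.1 cannot be improved by any method that produces $\varepsilon$-summaries.

**PROPOSITION 7.2.** *Let $\varepsilon\le1/11$ and $\ell=\lfloor1/(11\varepsilon)\rfloor$. For every integer $b\ge2$, there is a coverage function on $b^\ell$ points whose ground set is $\varepsilon$-rigid and which has $w_f(\theta)\le b\ell/\theta$ for all $\theta$.*

**Active set selection.** Take $n$ copies of one point, with unit kernel value and unit noise. The log-determinant objective is $f(S)=\frac12\log(1+|S|)$. The whole ground set is a $\frac12\log\frac98$-crowd around any two of its points, so $w_f(0.08)=n$. Saving memory at high accuracy on this objective therefore requires a promise about future points that goes beyond submodularity. Our lower bounds do not apply to algorithms that are promised a log-determinant continuation.

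## 8. CONCLUSIONS

One sieve maintains an $\varepsilon$-summary for every monotone submodular function. On each data set, its memory is bounded in terms of the memory that any more accurate algorithm needs in its worst order. The relation is polynomial for fixed $\varepsilon$, and almost linear under (3). Bounded width characterizes the restriction-closed classes on which such summaries have size independent of $n$.

Two questions remain open here. Does the almost linear bound hold without (3)? And can an efficient algorithm be competitive when $\varepsilon'$ is a constant multiple of $\varepsilon$?

## APPENDIX

**Proof of Proposition 3.1.** Start from an optimal set $S$. While $S$ contains some $e\in A\setminus M$, apply (1) with $U=S-e$ and replace $e$ by $T$. There are at most $k$ replacements, and each loses at most $\varepsilon\,\mathrm{OPT}(g)/k$. The second claim holds because a continuation of a union is a continuation of each part. □

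**Proof of Proposition 3.2.** Let $e\in A$, and take the continuation that rigidity provides for $e$. With $U=W$, inequality (1) fails for every $T\subseteq A-e$ with $|T|\le1$. So every $\varepsilon$-summary contains $e$.

Since the stream might end after $A$, an algorithm with the first guarantee holds all of $A$ with probability at least $2/3$.

Now consider an algorithm with the second guarantee. The distribution of its memory after reading $A$ is the same for all continuations. It can succeed on the continuation for $e$ only if it holds $e$ at that moment. So it holds each $e\in A$ with probability at least $2/3$. □

**Proof of Lemma 5.1.** For each $r\in R$, submodularity gives

$$g(U+r)=g(U+e+r)-g(e\mid U+r)\ \ge\ g(U+e)+g(r\mid U+e)-f(e\mid r).$$

Moreover,

$$\sum_{r\in R}g(r\mid U+e)\ \ge\ g(R\mid U+e)\ \ge\ f(R)-g(U+e)\ \ge\ \sum_{r\in R}f(e\mid r)-t\delta-g(U+e),$$

where the last step sums the hypothesis. Averaging the first inequality over $R$ proves the lemma. □

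**Proof of Proposition 5.2.** If $e$ is discarded in line 3, then $g(U+r)\ge g(U+e)-\delta$. If it is discarded in line 5, Lemma 5.1 applies. In both cases the loss is at most $\delta+\mathrm{OPT}(g)/t\le\varepsilon\,\mathrm{OPT}(g)/k$.

Suppose $e$ is appended. Then $|R_e|<t$, and $f(e\mid r)>\delta$ for every earlier $r$. This gives (4) for $r\in R_e$, where the left side is zero. Every other $r$ failed the test in line 4 against a subset of $R_e$, so (4) follows by submodularity. □

**Proof of Theorem 5.3.** We first check that $f(P)\le2v$ always holds. If line 6 adds $e$ and no phase has just started, then $f(P+e)\le2v$ by line 3. If a phase has just started, then $P$ is empty and $f(e)\le v$.

Each point of $P$ contributed more than $2v/k$, so $|P|<k$. Hence line 4 sets $v$ to the value of a feasible set, and $v\le\mathrm{OPT}(g)$ for every continuation $g$ of the points seen. The scale more than doubles from each phase to the next, which bounds the number of lists.

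Every point $a$ processed in the phase of scale $v$ satisfies $f(a\mid P)\le2v/k$ for the rest of that phase. In particular, $f(a)\le 2v+2v/k\le3v$.

Now we verify (1) for a point $e$ that has arrived.

- If $e$ is in a list, take $T=\{e\}$.
- If $e$ was discarded and its phase still has a list, use Proposition 5.2. A list only grows until it is deleted.
- If $f(e)=0$, or if the list of its phase was deleted, then $f(e)\le\varepsilon v/k$ for the current $v$. Take $T=\emptyset$.

The query bound is immediate from the pseudocode. □

### Notation for the memory bounds

Fix a list $M$ of scale $v$ at any moment. Let $P$ be the threshold sieve of its phase at that moment, or at the end of the phase if the phase is over. Let $\delta$ and $t$ be as in Algorithm 1, and put

$$\tau_0=\frac{2v}k=\frac{4\delta}\varepsilon,\qquad L=\lfloor8/\varepsilon\rfloor+1,$$

so that $\tau_0<L\delta/2$. By the preceding proof, all $a\in M$ and $X\subseteq M$ satisfy

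$$0<f(a)\le3v,\qquad f(a\mid P)\le\tau_0,\qquad f(P\cup X)\le2v+|X|\tau_0.\tag{6}$$

Since $t\tau_0\le5v/\varepsilon$, we get $f(P\cup X)\le6v/\varepsilon$ whenever $|X|\le t$. We also use the identity

$$f(a\mid b)-f(b\mid a)=f(a)-f(b).\tag{7}$$

Call a subset of $M$ a *local crowd* if it is a $(\delta/4)$-crowd around $P\cup X$ for some $X\subseteq M$ with $|X|<t$.

**LEMMA A.1.** *If every local crowd has at most $w$ points, then $|M|\le\lceil24k/\varepsilon\rceil(w+1)^L$.*

*Proof.* By (6), we can split $M$ into $\lceil24k/\varepsilon\rceil$ classes within which the values $f(a)$ differ by at most $\delta/4$. Fix a class $M'$.

Let $N(\tau)$ be the largest size of a set $A\subseteq M'$ for which some $X\subseteq M$ with $|X|<t$ has $f(a\mid P\cup X)\le\tau$ for all $a\in A$. Then $N(\tau_0)=|M'|$, and $N(\tau)=0$ for $\tau<0$.

Given such $A$ and $X$, repeat the following until no point remains. Take the latest remaining point $p$ as a *pivot*. Let $G_p$ be the set of other remaining points $r$ with $f(p\mid r)\le\tau+\delta/2$. Remove $p$ and $G_p$.

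If pivot $p$ is chosen before pivot $p'$, then $f(p\mid p')>\tau+\delta/2$. By (7), also $f(p'\mid p)>\tau+\delta/4$. So the pivots form a local crowd, and there are at most $w$ of them.

Each $r\in G_p$ precedes $p$, so (4) gives $f(r\mid P\cup R_p)<\tau-\delta/2$. Hence $|G_p|\le N(\tau-\delta/2)$, and

$$1+N(\tau)\le(w+1)\big(1+N(\tau-\delta/2)\big).$$

Applying this $L$ times gives $|M'|<(w+1)^L$. □

**Proof of Theorem 6.1.** A local crowd around $C=P\cup X$ has $f(C+a)\le6v/\varepsilon$ for each member $a$. Its parameter is

$$\frac\delta4=\frac{\varepsilon^2}{48k}\cdot\frac{6v}\varepsilon.$$

So it has at most $w_f(\varepsilon^2/(48k))$ points. Apply Lemma A.1 to each list, and use Theorem 5.3. □

### Constructing continuations

**LEMMA A.2.** *Let $|A|\ge2$ and $\eta>0$. Suppose that for each $e\in A$ there is a monotone submodular $q:2^A\to\mathbb R_+$, not necessarily zero on $\emptyset$, such that $q-f$ is nonnegative and nonincreasing, and*

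$$q(e)\le B,\qquad q(e)-q(r)\ge\eta,\qquad q(r\mid e)\le\tau\qquad\text{for all }r\in A-e.$$

*Then $A$ is $\varepsilon'$-rigid whenever $\varepsilon'(2B+3k\tau+k\eta)\le k\eta$.*

*Proof.* Fix $e$ and its function $q$. Let $W$ consist of a new point $u$ and a set $Z$ of $k-2$ further new points. Put $\Lambda=B+k\tau$ and $\alpha=2\tau+\eta$, and define

$$g(S)=\alpha|S\cap Z|+\begin{cases}f(S\cap A)&\text{if }u\notin S,\\ q(S\cap A)+\Lambda&\text{if }u\in S.\end{cases}$$

The function $g$ is monotone because $f$ and $q$ are monotone and $q\ge f$. Diminishing returns between two points of $A$ hold because $f$ and $q$ are submodular. Between $u$ and a point of $A$, they hold because $q-f$ is nonincreasing. So $g$ is a continuation of $A$.

Let

$$\Gamma=g(W+e)=q(e)+\Lambda+(k-2)\alpha.$$

Take a feasible set $S$, and let $j=|S\cap A|$. Note that $q(S\cap A)\le q(e)+j\tau$. There are three cases.

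- If $u\notin S$, then $f(S\cap A)\le q(S\cap A)\le\Lambda$. Hence $g(S)\le\Gamma-q(e)\le\Gamma-\eta$.
- If $u\in S$ and $j\ge2$, then $|S\cap Z|\le k-1-j$. Hence $g(S)\le\Gamma+j\tau-(j-1)\alpha\le\Gamma-\eta$.
- If $u\in S$ and $j\le1$, then $g(S)\le\Gamma$, and $g(S)\le\Gamma-\eta$ unless $e\in S$.

So $W+e$ is optimal, and avoiding $e$ loses at least $\eta$. Finally, $\Gamma<2B+3k\tau+k\eta$, which gives $\eta>\varepsilon'\Gamma/k$. □

**LEMMA A.3.** *Let $A$ be an $\eta$-crowd around $C$ with $|A|\ge2$. Suppose $f(a\mid C)\le\tau$ and $f(C+a)\le B$ for all $a\in A$. Then $A$ has an $\varepsilon'$-rigid subset of size at least $|A|/(4\tau/\eta+1)$, provided that*

$$\varepsilon'\,(2B+2\eta+3k\tau+k\eta/4)\le k\eta/4.$$

*Proof.* By pigeonhole, choose a subset $A'$ of the stated size on which the values $f(a\mid C)$ differ by at most $\eta/4$. If $A'$ is a single point, it is rigid, since (5) makes its value positive.

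Otherwise, for $e\in A'$ and $S\subseteq A'$, define

$$q(S)=f(S\cup C)+\frac\eta2\min\big\{2,\ |S|+\mathbf 1[e\in S]\big\}.$$

This function is monotone and submodular, and $q\ge f$. To see that $q-f$ is nonincreasing, we check that $q(x\mid S)\le f(x\mid S)$ for $x\notin S$.

- If $|S|\le1$, choose $b\in A'-x$ with $S\subseteq\{b\}$. Then $q(x\mid S)\le f(x\mid C)+\eta\le f(x\mid b)\le f(x\mid S)$.
- If $|S|\ge2$, then $q(x\mid S)=f(x\mid S\cup C)\le f(x\mid S)$.

For $r\ne e$ we have $q(e)-q(r)\ge\eta/2-\eta/4=\eta/4$ and $q(r\mid e)=f(r\mid C+e)\le\tau$. Also $q(e)\le B+\eta$. Now apply Lemma A.2. □

**Proof of Theorem 6.2.** Apply Lemma A.3 to any local crowd with at least two points, using $\eta=\delta/4$, $\tau=\tau_0$ and $B=6v/\varepsilon$. Then $k\eta/4=\varepsilon v/32$, and

$$2B+2\eta+3k\tau+k\eta/4\ \le\ 12v/\varepsilon+7v\ \le\ 16v/\varepsilon.$$

So $\varepsilon'=\varepsilon^2/512$ is admissible. Since $4\tau/\eta+1\le65/\varepsilon$, every local crowd has at most $65\rho/\varepsilon$ points. Lemma A.1 and Theorem 5.3 give the upper bound. Proposition 3.2 gives the lower bound. □

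**Proof of Theorem 6.3.** We extract from each list a rigid set that is almost as large as one of its value classes. Set

$$J=\Big\lceil\frac{4L}\gamma\Big\rceil,\quad \eta=\frac\delta{16J},\quad K=\Big\lfloor\frac{\tau_0}\eta\Big\rfloor+1,\quad Q=2K^{4/\gamma},\quad s=\Big(\frac{16Q}\varepsilon+1\Big)t.$$

Split $M$ into $\lceil3v/\eta\rceil=O(k/(\gamma\varepsilon^2))$ classes within which the values $f(a)$ differ by at most $\eta$. Fix a class $M'$.

*A distance.* For a set $C$, define

$$\operatorname{dist}_C(a,b)=\max\{I(a;C\mid b),\,I(b;C\mid a)\}.$$

This is a pseudometric. Indeed, monotonicity, the chain rule and (3) give

$$I(a;C\mid c)\le I(\{a,b\};C\mid c)=I(b;C\mid c)+I(a;C\mid\{b,c\})\le I(b;C\mid c)+I(a;C\mid b).$$

We record three further facts. First, $I(a;C\mid b)$ is nondecreasing in $C$. Second, (7) applied to $f$ and to $f(\cdot\mid C)$ gives

$$I(a;C\mid b)-I(b;C\mid a)=\big(f(a)-f(b)\big)-\big(f(a\mid C)-f(b\mid C)\big).\tag{8}$$

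Third, $f(p\mid r)\le f(p\mid C)+\operatorname{dist}_C(p,r)$. Together with (4), this shows that if $r$ precedes $p$ and $\operatorname{dist}_C(p,r)\le\delta/2$, then

$$f(r\mid R_p)<f(p\mid C)-\delta/2.\tag{9}$$

**Claim.** *Let $0\le j\le L$ and $\lambda_j=1-\gamma/4-j/J$. Suppose $A\subseteq M'$ and $P\subseteq C_0\subseteq P\cup M$ satisfy $f(a\mid C_0)<j\delta/2$ for all $a\in A$. Then there is $A^*\subseteq A$ with $|A^*|\ge|A|^{\lambda_j}$ such that each $e\in A^*$ has a set $C_e$ with*

$$C_0\subseteq C_e\subseteq P\cup M,\qquad|C_e\setminus C_0|\le js,\qquad I(r;C_e\mid e)\ge2\eta\quad\text{for all }r\in A^*-e.$$

We use induction on $j$. For $j=0$ the set $A$ is empty, so let $j\ge1$.

If $|A|\le Q$, take $A^*=A$ and $C_e=C_0\cup A$. By (4) and (7),

$$I(r;C_e\mid e)=f(r\mid e)\ge\delta-\eta\ge2\eta.$$

So assume $|A|>Q$, and put $\beta=2|A|/Q>2$.

*Step 1: spreading the points.* Call $G\subseteq A$ *tight* for $C$ if its $\operatorname{dist}_C$-diameter is at most $\delta/2$ and the values $f(a\mid C)$ on $G$ differ by at most $\delta/4$. Start with $C=C_0$. While some tight set $G$ has more than $\beta$ points, let $p$ be its latest point and add $R_p$ to $C$.

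By (9), such a round lowers $f(r\mid C)$ by more than $\delta/4$ for every $r\in G-p$. There are more than $\beta-1>|A|/Q$ such points. The sum $\sum_{a\in A}f(a\mid C)$ starts at no more than $|A|\tau_0$ and stays nonnegative. So there are at most $4Q\tau_0/\delta=16Q/\varepsilon$ rounds. From now on $C$ is the final set, and every tight set has at most $\beta$ points.

*Step 2: separating clusters.* Choose $Y\subseteq A$ with $|Y|\ge|A|/K$ on which the values $f(a\mid C)$ differ by at most $\eta$. Every ball in $Y$ of radius $4J\eta=\delta/4$ is tight, and so has at most $\beta$ points.

Repeat the following until $Y$ is exhausted. Pick a remaining point $y$, and let $n_i$ be the number of remaining points within distance $4i\eta$ of $y$. Since $n_0\ge1$ and $n_J\le\beta$, some $i<J$ has $n_{i+1}\le\beta^{1/J}n_i$. Make the remaining points within distance $4i\eta$ a *cluster*, and remove all points within distance $4(i+1)\eta$.

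Each cluster has diameter at most $\delta/2$ and at most $\beta$ points. Together the clusters have at least $\beta^{-1/J}|A|/K$ points. Points $a,b$ of different clusters are at distance more than $4\eta$. The right side of (8) is at most $2\eta$ in absolute value, so

$$I(a;C\mid b)\ge2\eta\quad\text{and}\quad I(b;C\mid a)\ge2\eta.\tag{10}$$

*Step 3: recursing.* For a one-point cluster $G=\{e\}$, set $G^*=G$ and $C_e=C$.

For a larger cluster $G$ with latest point $p$, let $C_G=C\cup R_p\cup\{p\}$. By (9), every $r\in G-p$ has $f(r\mid C_G)<(j-1)\delta/2$. This forces $j\ge2$, so the same bound holds for $f(p\mid C_G)=0$. The induction hypothesis applied to $G$ and $C_G$ gives $G^*$ and its sets $C_e$.

Let $A^*$ be the union of the sets $G^*$. The required inequality holds within a cluster by induction. It holds across clusters by (10), since $C\subseteq C_e$. Also,

$$|C_e\setminus C_0|\le(16Q/\varepsilon)t+t+(j-1)s=js.$$

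Finally,

$$|A^*|\ \ge\ \sum_G|G|^{\lambda_{j-1}}\ \ge\ \beta^{\lambda_{j-1}-1}\sum_G|G|\ \ge\ \frac{\beta^{\lambda_j-1}|A|}{K}\ =\ |A|^{\lambda_j}\,\frac{(Q/2)^{1-\lambda_j}}K\ \ge\ |A|^{\lambda_j},$$

because $1-\lambda_j\ge\gamma/4$. This proves the claim.

*Rigidity.* Apply the claim with $A=M'$, $C_0=P$ and $j=L$. Since $\lambda_L\ge1-\gamma/2\ge1/(1+\gamma)$, we get

$$|M'|\le|A^*|^{1+\gamma}.$$

It remains to show that $A^*$ is $\varepsilon'$-rigid, and we may assume $|A^*|\ge2$. For $e\in A^*$ and $S\subseteq A^*$, define

$$q(S)=f(S\cup C_e+e)-f(e\mid S).$$

The marginal gain of $x$ in the function $S\mapsto-f(e\mid S)$ is $I(e;x\mid S)$. This is nonnegative, and it is nonincreasing in $S$ by (3). So $q$ is monotone and submodular. Moreover, $q(S)-f(S)=f(C_e\mid S+e)$ is nonnegative and nonincreasing.

For $r\in A^*-e$, identity (7) gives

$$q(e)-q(r)=f(e\mid r)-f(r\mid C_e+e)=f(e)-f(r)+I(r;C_e\mid e)\ge\eta.$$

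Also $q(r\mid e)=f(r\mid C_e+e)\le\tau_0$. By (6),

$$q(e)=f(C_e+e)\le2v+(Ls+1)\tau_0=O(LQv/\varepsilon^2).$$

Since $k\eta=\varepsilon v/(32J)$ and $k\tau_0=2v$, Lemma A.2 shows that $A^*$ is rigid with parameter $\Omega(\varepsilon^3/(JLQ))$. Here $J=O(1/(\gamma\varepsilon))$, $K=O(1/(\gamma\varepsilon^2))$ and $\gamma\varepsilon\le1/2$. So the parameter is at least $(\gamma\varepsilon)^{c_0/\gamma}$ for an absolute constant $c_0$.

Proposition 3.2 now gives $|A^*|\le3m/2$. Summing over classes and lists proves the memory bound.

If $f$ is a coverage function, then

$$q(S)=\mu\big(E(S)\cup(E(C_e)\setminus E_e)\big).$$

The continuation in Lemma A.2 is then also a coverage function. The point $u$ covers $E(C_e)\setminus E_e$ and a private set of measure $\Lambda$, and each point of $Z$ covers a private set of measure $\alpha$. So the proof of Proposition 3.2 runs the competitor only on coverage inputs. □

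**Proof of Theorem 6.4.** Theorem 6.1 shows that (a) implies (b). Theorem 5.3 shows that (b) implies both (c) and (d).

Suppose (a) fails for some $\theta$. Then members of $\mathcal F$ contain arbitrarily large $(\theta B)$-crowds $A$, where $B=\max_{a\in A}f(C+a)>0$. Apply Lemma A.3 with $k=2$, $\eta=\theta B$ and $\tau=B$. Its condition holds for $\varepsilon'=\theta/21$, and it gives rigid sets of size at least $|A|/(4/\theta+1)$.

These sizes are unbounded, and the restrictions of the functions to these sets belong to $\mathcal F$. By Proposition 3.2, both (c) and (d) fail, and the final assertion holds. □

**Proof of Proposition 7.1.** We use Haussler's packing bound [9]. In a probability space, a family of VC dimension at most $d$ whose pairwise symmetric differences have measure at least $\xi$ has at most $\mathrm e(d+1)(2\mathrm e/\xi)^d$ members.

Let $A$ be an $\eta$-crowd around $C$ with $f(C)\le\eta/\theta$. Each summand $h$ of $f_2$ satisfies $h(a)-h(a\mid C)\le h(C)$, and the left side is zero for all but $\Delta$ points. Hence

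$$\sum_{a\in A}\big(f_2(a)-f_2(a\mid C)\big)\le\Delta f_2(C)\le\Delta\eta/\theta.$$

Remove the at most $2\Delta/\theta$ points whose term is at least $\eta/2$.

For distinct remaining points $a$ and $b$, we have $f_2(a\mid b)-f_2(a\mid C)<\eta/2$. By (5), it follows that $f_1(a\mid b)-f_1(a\mid C)\ge\eta/2$. Therefore

$$\mu\big((E_a\setminus E_b)\cap E(C)\big)\ \ge\ \eta/2\ \ge\ (\theta/2)\,\mu(E(C)).$$

If at least two points remain, then $\mu(E(C))>0$. Haussler's bound on $E(C)$, with the normalized measure and $\xi=\theta/2$, bounds their number. The memory bound follows from Theorem 6.1. □

### A hard example with small width

**Proof of Proposition 7.2.** Take a complete $b$-ary tree of depth $\ell$. Give each internal node its own block of measure 1, disjoint from all other blocks. In that block, choose $b$ independent sets of measure $1/2$, one for each child. The points are the leaves. The set $E_a$ is the union of the sets chosen along the path to $a$, so $f(a)=\ell/2$.

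*Rigidity.* For a leaf $e$, let $H$ be the union of the blocks on its path, minus $E_e$. Put $q(S)=\mu(E(S)\cup H)$. Every other leaf $r$ meets $H$ in measure exactly $1/4$, inside the block where the two paths part. So

$$q(e)=\ell,\qquad q(e)-q(r)=1/4,\qquad q(r\mid e)\le\ell/2.$$

Since $\varepsilon(2\ell+3k\ell/2+k/4)\le11\varepsilon k\ell/4\le k/4$, Lemma A.2 shows that the set of all leaves is $\varepsilon$-rigid.

*Width.* Let $A$ be an $\eta$-crowd around $C$, with $|A|\ge2$ and $f(C)\le\eta/\theta$. By (5), the set $C$ is nonempty and $\eta\le\ell/2$. Let $\mathcal T$ be the set of internal nodes that are ancestors of a leaf in $C$. Each contributes at least $1/2$ to $f(C)$, so $|\mathcal T|\le\ell/\theta$.

Label each leaf by the last node of $\mathcal T$ on its path and the child taken there. The label determines $E_a\cap E(C)$. Two leaves $a,a'$ with the same label have $I(a;C\mid a')=0$, so $f(a\mid a')\le f(a\mid C)$. They cannot both lie in $A$. Hence $|A|\le b|\mathcal T|\le b\ell/\theta$. □
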